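\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Is}{I_{\rm simp}}
\newcommand{\If}{I_{\rm full}}

\begin{document}

\title{Which spatial representations have little dark information?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When position is decoded from neural activity, the outcome can be summarized by a
histogram of the displacements between true and decoded positions. In a model of CA3
driven by the dentate gyrus, Cerasti and Treves found that this histogram misses much of
the information. They called the missing part dark, and suggested that later processing
might make it transparent. What would a transparent representation look like? We answer
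this question for a position uniformly distributed on a discrete torus and decoded by
sampling from the posterior, with no assumption on tuning curves or noise. A
representation has little dark information if and only if it is close, in information
terms, to a patchwork of a few grid codes, a class that includes single-field place codes.
With $M$ spatial bins, the dark information and the cost of the best such description
agree up to an additive constant and a factor $O((\log\log M)^3)$. When the dark
information is bounded, the count is sharp: all but an arbitrarily small fraction of the
responses are fitted, to within a bounded number of bits, by a patchwork for which the
entropy of the choice of grid, plus half a bit per grid phase, exceeds the dark
information by arbitrarily little. Neither term can be increased.
\end{abstract}

\maketitle

\section{Introduction}

Position is represented in quite different formats along the hippocampal circuit.
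Entorhinal grid cells fire periodically in space \cite{Hafting}. One synapse downstream,
active granule cells of the dentate gyrus (DG) have several fields, scattered without
apparent order \cite{Leutgeb}. Both formats can carry many bits. Do they differ in how
readily those bits can be read as \emph{spatial} information?

Cerasti and Treves \cite{CT} met a quantitative form of this issue. They decoded position
from samples of model CA3 units driven by DG, and measured information in two ways: from
the full table of true and decoded positions, and from a simplified table that records
only their difference. The second measure fell well short of the first. They named
\emph{dark} the information that is present in the activity but escapes the simplified
measure, conjectured that it stems from the randomness of the DG code, and suggested that
later stages might reduce it. Subsequent simulations examined the metric of CA3
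representations and the effect of recurrent learning \cite{Stella,CT13}. As far as we
know, it has not been asked what such stages would have to produce, that is, which
representations have little dark information.

We show that, under posterior decoding, they are essentially made of grid codes. Grid
codes are known to be efficient \cite{SF,MHS}, and they have been derived from several
normative principles, such as the demand that translations act linearly on neural activity
\cite{Dorrell,DW}. Those derivations start from a model of the activity. Here the activity
is arbitrary, and periodicity follows from the smallness of one number.

The mathematical background is the inverse theory of sumsets. Green and Ruzsa \cite{GR}
described the sets that grow little when added to themselves. Tao \cite{Tao} did the same
for the entropy of a random variable, and showed that in a torsion-free group a variable of
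large entropy gains at least about half a bit. Quantitative versions are due to Green,
Manners and Tao \cite{GMT} and to Raghavan \cite{Rag}. These results concern a single
distribution. A representation has one posterior for each response, and treating them one
at a time could give a different structure for every response. Our main task is to show
that the posteriors share a few grids, and to find exactly how the dark information limits
their variety.

\subsection{Localization matrices}

The environment is a finite abelian group $G$ of $M$ bins, for example the torus
$(\Z/L\Z)^2$ used in \cite{CT}. The position $X$ is uniform on $G$. A
\emph{representation} is any random response $Y\in\R^N$ jointly distributed with $X$. We
write $X_y$ for a variable with the posterior law of $X$ given $Y=y$. Logarithms are in
base 2. The response $y$ conveys $i(y)=\log M-H(X_y)$ bits, and the mutual information is
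$I=\E\,i(Y)$.

The decoded position $X'$ is drawn from the posterior, independently of $X$ given $Y$. This
is equivalent to filling the localization matrix with posterior probabilities, as in
\cite{RTT}. The \emph{full} matrix is the joint law of $(X,X')$, and the \emph{simplified}
matrix is the law of the error $D=X-X'$. They yield
\[
\If=I(X;X'),\qquad \Is=\log M-H(D),\qquad \Is\le\If\le I .
\]
The \emph{dark information} is
\begin{equation}
\Delta=I-\Is=H(D)-H(X|Y).
\end{equation}
If the response is noiseless, $X'$ is the output of the template decoder of \cite{CT} with
ties broken at random, and $\Delta$ equals the gap $\If-\Is$ between the two matrices. With
noise, $\Delta$ also counts the information lost in decoding.

\subsection{Grid codes}

A \emph{phase} is a homomorphism $\chi:G\to\R/\Z$, whose values we take in $[0,1)$. On the
torus it is a plane wave, $\chi(x)=\xi\cdot x/L \bmod 1$. A \emph{grid code with $d$
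phases} is a map
\begin{equation}
W(x)=\bigl(x+\Lambda,\ \lfloor n_1\chi_1(x)\rfloor,\dots,\lfloor n_d\chi_d(x)\rfloor\bigr),
\end{equation}
where $\Lambda$ is a subgroup of $G$ and the $n_i$ are positive integers. We call its level
sets \emph{tiles}, and write $H(W)$ for $H(W(X))$.

Two phases make up a two-dimensional grid module read at finite resolution. The coset
$x+\Lambda$ is a periodic component read exactly, and is absent if $\Lambda=G$. The two
lowest frequencies of the torus, taken alone, cut it into rectangles, so an idealized code
of single place fields is a grid code with one module.

\subsection{Describing a representation by grids}

A representation may follow different grids on different occasions, for instance in
different parts of the environment. A \emph{patchwork} consists of a discrete label
$J=J(Y)$, with probabilities $p_j$, a grid code $W_j$ with $d_j$ phases for each label, and
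a position estimate $\hat x(Y)$. Its \emph{price} is
\begin{equation}
\Pi=H(J)+\tfrac12\sum_jp_jd_j .
\end{equation}
Let $S=W_J(X-\hat x(Y))$ be the tile in which the estimation error falls. The
\emph{misfit} of label $j$ is
\begin{equation}
m_j=H(S\,|\,J=j)+\E\bigl[\,|i(Y)-H(W_j)|\ \big|\ J=j\bigr].
\end{equation}
The first term is small when the error is confined to a short fixed list of tiles, so that
the response nearly determines the reading of the grid. The second is small when the
response conveys about as much as that reading, and hence little else. The \emph{grid
cost} of the representation is
\begin{equation}
\Gamma=\inf\Bigl(\Pi+\sum_jp_jm_j\Bigr),
\end{equation}
the infimum being over all patchworks. The empty description, with one label and constant
$W$, shows that $\Gamma\le I$.

\section{Results}

\subsection{Two sources of dark information}

Let $D_y$ be the difference of two independent copies of $X_y$, and put
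$k(y)=H(D_y)-H(X_y)\ge0$. Then
\begin{equation}
\Delta=\bar k+\iota,\qquad \bar k=\E\,k(Y),\qquad \iota=I(D;Y).
\label{split}
\end{equation}
The term $\bar k$ reflects the irregularity of each posterior. If a response leaves $r$
equally likely positions, then $k(y)=0$ when they form a coset of a subgroup, while
$k(y)=(1-1/r)\log r$ when their nonzero differences are all distinct. The term $\iota$
reflects how much the pattern of errors changes from one response to another.

The case $\Delta=0$ is immediate. One has $k(y)=0$ only for the uniform law on a coset
\cite{Tao}, and $\iota=0$ forces the subgroup to be the same for almost every $y$. The
response is then equivalent to $X+\Lambda$. What survives of this rigidity when a few bits,
or many, are allowed to be dark?

\subsection{Transparent representations are patchworks of grids}

\begin{theorem}\label{thm1}
There is an absolute constant $C$ such that every representation of an environment with
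$M\ge4$ bins satisfies
\begin{equation}
\Delta/7\ \le\ \Gamma\ \le\ C\,(1+\Delta)(\log\log M)^3 .
\end{equation}
The upper bound is met by a patchwork with $H(J)\le C(1+\Delta)$ in which, for every
$\varepsilon\in(0,1)$, labels of total probability at least $1-\varepsilon$ satisfy
\[
d_j+m_j\le C\,t\log^3(2t),\qquad t=(1+\Delta)/\varepsilon .
\]
\end{theorem}

The number of units, the noise and the total information do not enter these bounds, and
the last one does not involve the size of the environment either. Dark information is thus
a measure of the distance from grid codes, although its definition makes no mention of
periodicity.

\subsection{One bit per module}

Theorem \ref{thm1} leaves open how many grids, and how many modules, a given amount of dark
information allows. Decoding doubles the variance of a Gaussian error on a phase, which
costs half a bit. Switching between grids whose errors can be told apart costs the entropy
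of the switch. The next result says that no representation does better. We write $h$ for
the binary entropy function.

\begin{theorem}\label{thm2}
(a) For all $K,\varepsilon>0$ there is $C=C(K,\varepsilon)$ with the following property.
Every representation with $\Delta\le K$, on any finite abelian group, has a patchwork with
at most $C$ labels $0,1,2,\dots$ such that $p_0\le\varepsilon$, $m_j\le C$ for all $j\ge1$,
and
\begin{equation}
H(J)+\tfrac12\sum_jp_jd_j\ \le\ \Delta+\varepsilon .
\label{sharp}
\end{equation}
(b) Let $p^\circ_1,\dots,p^\circ_s$ be positive numbers with sum 1, and let
$d^\circ_1,\dots,d^\circ_s\ge0$ be integers. There is a sequence of representations on
square tori with $\Delta\to H(p^\circ)+\frac12\sum_\tau p^\circ_\tau d^\circ_\tau$ such
that, for any fixed $C$ and $\varepsilon\le1/2$, patchworks with $p_0\le\varepsilon$ and
$m_j\le C$ for $j\ge1$ must have
\[
H(J)\ge H(p^\circ)-h(\varepsilon)-\varepsilon\log s-o(1),\qquad
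\sum_jp_jd_j\ge\sum_\tau p^\circ_\tau d^\circ_\tau-\varepsilon\max_\tau d^\circ_\tau-o(1).
\]
\end{theorem}

The two sources in Eq.~\eqref{split} pay for separate things: the proof shows that $\iota$
pays for the choice of grid, and $\bar k$ for the phases. Counting two phases to a module,
$\Delta$ dark bits allow on average at most $\Delta+\varepsilon$ modules, besides the
component that is read exactly. By part (b), every division of the dark information between
the two terms of Eq.~\eqref{sharp} occurs, and neither coefficient can be raised.

\subsection{Representations established by the dentate gyrus}

In a large environment, small samples from the DG model lie at the opposite extreme. Take
model A of \cite{CT}, with the wiring, the weights, the threshold and the set of active
granule cells fixed. Each active granule cell has a Poisson number of fields, truncated at
radius $r$ and centred at independent uniform points. The mean number of fields is
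arbitrary, and may grow in proportion to the area. Positions are taken at the centres of
the bins, and $\kappa$ is the number of bins within distance $2r$ of a given bin, itself
included.

\begin{proposition}\label{propDG}
Suppose that the noisy rates of the sampled CA3 units are read at finitely many fixed
levels, so that $Y$ takes at most $R$ values. With probability at least $1-4/(MR)$ over the
DG fields,
\[
\Is\le5R^2\sqrt{\kappa\ln(MR)/M}.
\]
\end{proposition}

If $\kappa$ is fixed and $R\le M^{1/5}$, which permits a sample of order $\log M$ units,
then $\Delta=I-o(1)$ as $M\to\infty$. By Theorem \ref{thm1}, the grid cost is then at least
$I/7-o(1)$, within a constant factor of the cost of the empty description.

\section{Discussion}

First, the results specify the task that was tentatively assigned in \cite{CT} to recurrent
CA3 connections or to CA1. A stage that leaves only a bounded amount of dark information
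must produce a patchwork of grid codes, whatever its circuitry. It may do so with single
place fields, with a few periodic modules, or by identifying the position outright, which
is the case $\Lambda=\{0\}$. The statement concerns what the population conveys. It does
not imply that single units have periodic tuning curves, nor does it favour hexagonal
lattices.

Second, the conjectured link between dark information and randomness holds in the setting
of Proposition \ref{propDG}, but randomness is only one cause. Any code far from all
patchworks of grids has much dark information, however carefully it is designed.

Third, the definition of $\Delta$ matters. With noise, no comparable theorem can hold for
$\If-\Is$ alone. For $Y=X+Z$, with $Z$ independent of $X$, the full matrix is translation
invariant and this gap is zero. Yet if $Z$ is uniform on $r$ points with distinct nonzero
differences, then $\Gamma\ge(1-1/r)(\log r)/7$. We also make no claim for decoders other
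than posterior sampling.

Fourth, the results are informative only when the environment is large. The constant in
Theorem \ref{thm2}(a) comes from a compactness argument, and we do not obtain useful
numbers for a box of $20\times20$ bins. The factor $(\log\log M)^3$ in Theorem \ref{thm1}
comes entirely from the bounds quoted below for Freiman's theorem and for lattice bases. We
do not know whether it can be removed.

\section{Methods}

\subsection{Tools}

For $G$-valued variables, the Ruzsa distance is
\[
\rho(A,A')=H(A-A')-\tfrac12H(A)-\tfrac12H(A'),
\]
computed with $A$ and $A'$ independent. Thus $k(y)=\rho(X_y,X_y)$. The distance is
symmetric and nonnegative, obeys the triangle inequality \cite{Tao}, and does not increase
under homomorphisms \cite[Prop.~1.4]{GMT}. Since $H(A-A')\ge\max(H(A),H(A'))$,
\begin{equation}
|H(A)-H(A')|\le2\rho(A,A'),\qquad H(A-A')-H(A')\le2\rho(A,A').
\label{easy}
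\end{equation}
For three independent variables, the Kaimanovich--Vershik inequality \cite{KV} is
\begin{equation}
H(A+A'+A'')+H(A)\le H(A+A')+H(A+A'').
\label{KV}
\end{equation}
In particular, taking $X_y$ independent of $D_y$,
\begin{equation}
H(D_y-X_y)\le H(X_y)+2k(y).
\label{three}
\end{equation}
We write $U_F$ for a uniform variable on a set $F$.

A \emph{progression of dimension $d$} (a convex coset progression) is a set $P=P_1$, where
\[
P_t=\Theta+\psi\bigl(\{a\in\Z^d:\|a\|\le t\}\bigr),
\]
$\Theta$ is a subgroup of $G$, $\psi:\Z^d\to G$ is a homomorphism, and $\|\cdot\|$ is a
norm on $\R^d$. By the usual packing argument, $P_t$ is covered by $(2t+1)^d$ translates of
$P$. We use two known results.

\medskip\noindent
(F) \emph{If $t\ge1$ and $\rho(A,A)\le t$, there is a progression $P$ whose dimension and
whose distance $\rho(A,U_P)$ are both $O(t\log2t)$.}

Indeed, \cite[Prop.~1.2]{GMT} gives a set $F$ with $\rho(A,U_F)\le6t+1$ and
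$|F-F|\le2^{12t+2}|F|$. Ruzsa's inequality $|F+F|\le|F-F|^3/|F|^2$ then gives
$|F+F|\le2^{O(t)}|F|$. By \cite[Thm.~1.4]{Rag}, such a set is covered by $2^f$ translates
of a progression $P$ of dimension at most $f$ and size at most $2^f|F|$, with
$f=O(t\log2t)$. Hence $|F-P|\le10^f|P|$ and $\rho(U_F,U_P)\le4f$. Theorem \ref{thm2} needs
only that $f$ is bounded in terms of $t$, which is the theorem of \cite{GR}.

\medskip\noindent
(S) \emph{Every full-rank lattice in a $d$-dimensional normed space has a basis
$b_1,\dots,b_d$ such that $|c_i|\,\|b_i\|\le\sigma_d\|\sum_lc_lb_l\|$ for all $c\in\R^d$
and all $i$, where $\sigma_d\ge1$ and $\log\sigma_d=O(\log^22d)$.}

For Euclidean norms this is Seysen's bound on the products of the lengths of basis vectors
and dual basis vectors \cite{Seysen}. John's ellipsoid extends it to all norms at the cost
of a factor $\sqrt d$.

\subsection{Grid codes and Ruzsa distance}

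To a grid code $W$ we attach the symmetric set
\[
B=\{x\in\Lambda:\ \mathrm{dist}(\chi_i(x),\Z)<1/n_i\ \text{for all }i\},
\]
and we put $w=d\log3$. Two points of a tile differ by an element of $B$, so a tile has at
most $|B|$ points. Adding an element of $B$ moves each phase by at most one bin. Hence the
sum of a tile and $B$ meets at most $3^d$ tiles, and has at most $3^d|B|$ points.

\begin{lemma}\label{tile}
For any $A$ independent of $U_B$,
\[
\bigl|H(A-U_B)-H(W(A))-\log|B|\bigr|\le w .
\]
In particular, $\bigl|\log M-H(W)-\log|B|\bigr|\le w$.
\end{lemma}

\begin{proof}
The entropy $H(A-U_B\,|\,W(A))$ lies between $\log|B|$ and $\log|B|+w$, while
$H(W(A)\,|\,A-U_B)$ lies between $0$ and $w$. Expand the joint entropy in the two ways. For
the last claim take $A=X$.
\end{proof}

\begin{lemma}\label{fit}
Let $\mathcal A$ be a set of responses of positive probability, and $W$ a grid code with
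$d$ phases. There is an estimate $\hat x$ on $\mathcal A$ for which the misfit of $W$ on
$\mathcal A$ is at most
\[
I(D;Y|\mathcal A)+6\,\E[\rho(X_Y,U_B)|\mathcal A]+4d .
\]
\end{lemma}

\begin{proof}
Condition throughout on $\mathcal A$, and let $\bar\rho=\E\rho(X_Y,U_B)$. By
Eqs.~\eqref{KV} and \eqref{easy} and the symmetry of $B$,
\[
H(D_y-U_B)\le2H(X_y-U_B)-\log|B|\le\log|B|+4\rho(X_y,U_B).
\]
Since $I(D-U_B;Y)\le I(D;Y)$, Lemma \ref{tile} gives $H(W(D))\le I(D;Y)+4\bar\rho+w$.

Let $\mu$ be the law of $W(D)$, and let $\hat x(y)$ be a point $x'$ that minimizes
$-\E\log\mu(W(X_y-x'))$. This choice does at least as well as the random point $X'$, so
$H(S)\le-\E\log\mu(S)\le H(W(D))$. Finally, $|i(y)-H(W)|\le2\rho(X_y,U_B)+w$ by
Eq.~\eqref{easy} and Lemma \ref{tile}. Add the two bounds and use $2w\le4d$.
\end{proof}

\begin{lemma}\label{grid}
For every progression $P$ of dimension $d$ there is a grid code with $d$ phases such that
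$B\subset P_d$ and $\rho(U_P,U_B)=O(d\log^2(d+2))$.
\end{lemma}

\begin{proof}
Put $\Lambda=\Theta+\psi(\Z^d)$. If $d=0$, then $B=P$ is a subgroup and the distance is
zero. Otherwise, the lattice $\mathcal L=\psi^{-1}(\Theta)$ has full rank because $G$ is
finite. Choose a basis $b_i$ of $\mathcal L$ by (S). For $x\in\Theta+\psi(a)$ with
$a=\sum c_ib_i$, set $\chi_i(x)=c_i\bmod1$. This is a well-defined homomorphism on
$\Lambda$, and like any character it extends to $G$. Take $n_i=\lceil\|b_i\|\rceil$.

If $x\in B$, we can change $a$ by an element of $\mathcal L$ so that $|c_i|<1/n_i$ for all
$i$. Then $\|a\|\le d$. Thus $B\subset P_d$, and $|P-B|\le(2d+3)^d|P|$.

If $\|a\|\le1$, then $|c_i|\le\sigma_d/\|b_i\|$. Either $n_i=1$ or $n_i\le2\|b_i\|$, so $P$
meets at most $4\sigma_d+2$ bins of each phase. Hence $|P|\le(4\sigma_d+2)^d|B|$, and
\[
\rho(U_P,U_B)\le d\log(2d+3)+\tfrac d2\log(4\sigma_d+2).\qedhere
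\]
\end{proof}

\subsection{Responses that make the same error}

The next lemma ties different posteriors together. It uses conditionally independent
trials, as in Tao's entropic Balog--Szemer\'edi--Gowers lemma \cite{Tao}.

\begin{lemma}\label{pair}
Let $Y$ and $Y'$ be conditionally independent given $D$, with $(Y',D)$ distributed as
$(Y,D)$. Then $I(Y;Y')\le\iota$ and $\E\,\rho(X_Y,X_{Y'})\le3\bar k+\iota$.
\end{lemma}

\begin{proof}
By conditional independence, $I(Y;Y')+I(D;Y'|Y)=I(D,Y;Y')=\iota$, which gives the first
claim. Let $V_{y,y'}$ have the law of $D$ given $(Y,Y')=(y,y')$. The same identity gives
\[
\E H(V_{Y,Y'})\ge H(D|Y)-\iota=H(X|Y)+\bar k-\iota .
\]
Given $Y=y$, the average of the laws of $V_{y,Y'}$ is the law of $D_y$. By concavity of
entropy and Eq.~\eqref{three}, the average of $H(V_{y,Y'}-X_y)$, with the two terms
independent, is at most $H(X_y)+2k(y)$. Therefore
\[
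\E\,\rho(V_{Y,Y'},X_Y)\le\tfrac12(3\bar k+\iota).
\]
The same holds for $X_{Y'}$ by symmetry, and the triangle inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
For the lower bound, take any patchwork and put $S'=W_J(X'-\hat x(Y))$. Then $(J,S')$ has
the law of $(J,S)$. Given $J=j$, $S$ and $S'$, the error $D$ lies in the difference of two
tiles, which has at most $3^{d_j}|B_j|$ points. By Lemma \ref{tile},
\[
H(D)\le H(J)+2H(S|J)+\sum_jp_j\bigl(\log M-H(W_j)+2d_j\log3\bigr).
\]
Since $\Delta=H(D)-\log M+\E\,i(Y)$ and $4\log3<7$, we obtain
$\Delta\le7(\Pi+\sum_jp_jm_j)$.

For the upper bound we use the strong functional representation lemma \cite{LEG}. It states
that a pair $(Y,Y')$ with finite mutual information can be realized as $Y'=g(Y,\omega)$,
with $\omega$ independent of $Y$ and
\[
H(Y'|\omega)\le I(Y;Y')+\log(1+I(Y;Y'))+4 .
\]
Apply it to the pair of Lemma \ref{pair}. As $\E\,k(Y')=\bar k$, there is a value of
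$\omega$ for which the label $J=g(Y,\omega)$ satisfies
\[
H(J)+\E\,k(J)+\E\,\rho(X_Y,X_J)=O(1+\Delta).
\]
Here each label $j$ is itself a response, with posterior $X_j$. Put
\[
t_j=1+k(j)+\E[\rho(X_Y,X_j)|J=j]+I(D;Y|J=j).
\]
Since $J$ is a function of $Y$, we have $I(D;Y|J)\le\iota$, and so
$\sum_jp_jt_j=O(1+\Delta)$.

Apply (F) to $X_j$, and then Lemma \ref{grid}. This gives a grid code $W_j$ with
$d_j+\rho(X_j,U_{B_j})=O(t_j\log^32t_j)$. By the triangle inequality and Lemma \ref{fit},
\[
d_j+m_j=O(t_j\log^32t_j).
\]
The bound on $\Gamma$ follows because $t_j\le1+3\log M$. The last assertion of the theorem
follows from Markov's inequality for $t_J$.
\end{proof}

\subsection{Half a bit per phase}

For Theorem \ref{thm2} we need to count the phases of a single posterior exactly. The
strategy, which combines almost periods with the continuous entropy power inequality, is
that of Tao's half-bit bound \cite{Tao}. Versions of that bound in $\Z^d$ are studied in
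\cite{FGR,Stab}. The reduction of dimension follows the method of Freiman and Bilu
\cite{Bilu,TV}. We give a full proof of the form needed here.

\begin{lemma}\label{box}
Fix $d\ge1$ and $\beta$. Let $A,A'$ take values in $\Z^d\cap\prod_i[-\ell_i,\ell_i]$, with
integer $\ell_i$, and have all point probabilities at most $\beta/\prod_i\ell_i$. Then
$\rho(A,A')\ge d/2-o(1)$ as $\min_i\ell_i\to\infty$.
\end{lemma}

\begin{proof}
Take $A,A'$ independent, put $Z=A-A'$, and let $E$ be uniform on $\{0,1\}^d$ and
independent of both. We first show that, for every integer $q\ge1$,
\begin{equation}
H(Z-qE)\ge\tfrac12H(A)+\tfrac12H(A')+\tfrac d2 .
\label{epi}
\end{equation}
Let $V,V'$ be independent and uniform on $[0,1)^d$. Let $Q,Q',Q''$ be the residues of
$A,A',Z$ modulo $q$, and write $H_c$ for differential entropy. Then
$H_c(A/q+V|Q)=H(A|Q)$, and likewise for $A'$. The entropy power inequality \cite{Cover},
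applied for each value of $(Q,Q')$ and combined with the inequality of arithmetic and
geometric means, gives
\[
H_c(Z/q+V-V'\,|\,Q,Q')\ge\tfrac12H(A|Q)+\tfrac12H(A'|Q')+\tfrac d2 .
\]
We may realize $E$ by writing $V-V'=V''-E$ with $V''\in[0,1)^d$. The residue $Q''$ is a
function of $(Q,Q')$, and also of $Z-qE$. A variable in a unit cube has nonpositive
differential entropy. So the left side is at most $H(Z-qE|Q'')=H(Z-qE)-H(Q'')$. Since
$H(Q'')\ge\max(H(Q),H(Q'))$, Eq.~\eqref{epi} follows.

We now choose $q$. Regard the law $f$ of $Z$ as a function on $\prod_i\Z/8\ell_i\Z$, with
characteristic function $\hat f$. By the Cauchy--Schwarz inequality and Parseval's
identity, $\sum_\xi|\hat f(\xi)|\le\beta':=8^d\beta$. Given $\delta>0$, at most
$\beta'/\delta$ frequencies have $|\hat f(\xi)|>\delta$. By Dirichlet's approximation
theorem there is $q\ge1$, bounded in terms of $d,\beta,\delta$, such that
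$|1-e^{2\pi{\rm i}q\xi_i/8\ell_i}|^2\le\delta$ for all these frequencies and all $i$. Then
\[
\|f-f(\cdot+qe_i)\|_1^2\le\sum_\xi|\hat f(\xi)|^2\,
|1-e^{2\pi{\rm i}q\xi_i/8\ell_i}|^2\le4\delta\beta' .
\]
Once all $\ell_i\ge q$ there is no wrapping around, and the bound holds in $\Z^d$.

The difference $H(Z-qE_ie_i)-H(Z)$ is the Jensen--Shannon divergence between $f$ and its
shift, which is at most half their $\ell^1$ distance \cite{Lin}. By repeated use of
Eq.~\eqref{KV}, $H(Z-qE)-H(Z)\le d\sqrt{\delta\beta'}$. Insert this in Eq.~\eqref{epi} and
let $\delta\to0$.
\end{proof}

\begin{lemma}\label{single}
For all $k_0,\varepsilon>0$ there is $C$ such that every $A$ with $\rho(A,A)\le k_0$, on
any finite abelian group, admits a grid code with $d\le2\rho(A,A)+\varepsilon$ phases and
$\rho(A,U_B)\le C$.
\end{lemma}

\begin{proof}
By Lemma \ref{grid} it suffices to find a progression of such a dimension. Suppose this is
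impossible. Then there are $A_n$ with $\rho(A_n,A_n)\le k_0$, at distance at least $n$ from
all progressions of dimension at most $2\rho(A_n,A_n)+\varepsilon$. Let $d$ be the least
integer such that some subsequence stays at bounded distance from progressions $P$ of
dimension $d$. It exists by (F), and $d\ge1$. We work along this subsequence, omit the index
$n$, and pass to further subsequences freely. To reach a contradiction it is enough to show
that $\rho(A,A)\ge(d-\varepsilon)/2$ for infinitely many $n$.

\emph{Step 1: $P$ resembles a large box.} If $P$ and $P'$ are each covered by boundedly many
translates of the other, then $\rho(U_P,U_{P'})$ is bounded. By minimality, no such $P'$ can
be a progression of dimension $d-1$.

We claim that the least norm of a nonzero vector of $\mathcal L=\psi^{-1}(\Theta)$ tends to
infinity. Otherwise take $a\in\mathcal L\setminus\{0\}$ with $\|a\|\le t$, $t$ fixed, and
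let $a'$ be a primitive vector of which $a$ is a multiple. The subgroup
$\Theta'=\Theta+\Z\psi(a')$ lies in $P_t$. The set
\[
P'=\Theta'+\psi\bigl(\{c\in\Z^d:\mathrm{dist}(c,\R a')\le1\}\bigr)
\]
is a progression of dimension $d-1$, for the quotient norm on $\R^d/\R a'$. Rounding the
coefficient of $a'$ gives $P\subset P'\subset P_{1+2t}$, against minimality.

Next choose a basis $b_i$ of $\Z^d$ by (S). We claim that all $\|b_i\|\to0$. If, say,
$\|b_d\|$ stayed bounded below, the last coordinate would take boundedly many values on the
lattice points of the unit ball. Then $P$ would be covered by boundedly many translates of
\[
\Theta+\psi\bigl(\{a\in\Z b_1+\dots+\Z b_{d-1}:\|a\|\le2\}\bigr)\subset P_2 ,
\]
again against minimality.

Passing to $G/\Theta$ increases neither $\rho(A,A)$ nor $\rho(A,U_P)$, so we now assume
$\Theta=\{0\}$. For each fixed $t$, $\psi$ is eventually injective on the ball of radius
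$t$. Use the $b_i$ as coordinates, and put $\ell_i=\lceil1/\|b_i\|\rceil\to\infty$. The ball
of radius $t$ lies in the box with half-sides $\sigma_dt\ell_i$, and the box with half-sides
$\ell_i$ lies in the ball of radius $2d$. In particular $|P|\asymp\prod_i\ell_i$.

\emph{Step 2: most of $A$ is spread over a few translates of $P$.} Take the grid code given
by Lemma \ref{grid}. By Eq.~\eqref{easy} and Lemma \ref{tile},
\[
H(W(A))=O(1),\qquad H(A)=\log|B|+O(1),\qquad |B|\asymp|P| .
\]
Let $p$ be the law of $A$, and put $\tilde p(x)=\Pr(W(A)=W(x))/|B|$, so that
$\sum_x\tilde p(x)\le1$. Using $\log u\le u$,
\[
\E\bigl[-\log(|B|p(A))\bigr]^+\le H(W(A))+\E\frac{\tilde p(A)}{p(A)}=O(1).
\]
The mean of $\log(|B|p(A))$ is bounded, and hence so is the mean of its positive part.

Fix $\gamma\in(0,1/2)$ with $(1-\gamma)^2d/2-h(\gamma)>(d-\varepsilon)/2$. By Markov's
inequality there is a set $F$ with $\Pr(A\in F)\ge1-\gamma$ that meets boundedly many tiles,
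and on which $p=O(1/|P|)$. Since $B\subset P_d$, the set $F$ is covered by boundedly many
translates $x_a+P$.

Along a subsequence, each quantity $\inf\{t:x_a-x_b\in P_t\}\in[0,\infty]$ is bounded or
tends to infinity. Boundedness is an equivalence relation. Merging equivalent translates, we
split $F$ into a fixed number of pieces $F_a\subset x_a+P_t$, with $t$ fixed and
$x_a-x_b\notin P_{4t}$ for $a\ne b$.

\emph{Step 3: counting entropy.} Let $\bar A$ be $A$ conditioned on $F$, let $T$ be the
index of its piece, and let $A_a$ be $A$ conditioned on $F_a$. For an independent copy
$(\bar A',T')$, the pair $(\bar A-\bar A',T')$ determines $T$. Therefore
$H(\bar A-\bar A')\ge H(T)+H(\bar A-\bar A'|T,T')$, which is to say
\[
\rho(\bar A,\bar A)\ge\sum_{a,b}\Pr(T=a)\Pr(T=b)\,\rho(A_a,A_b).
\]
We may assume that the probabilities of the pieces converge. For pieces with a positive
limit, $A_a-x_a$ lifts through $\psi$ to a variable satisfying the hypotheses of Lemma
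\ref{box}. The lift preserves Ruzsa distances, by injectivity on the ball of radius $2t$.
Hence $\rho(\bar A,\bar A)\ge d/2-o(1)$. Finally, conditioning two copies of $A$ on whether
they lie in $F$ gives
\[
\rho(A,A)\ge(1-\gamma)^2\rho(\bar A,\bar A)-h(\gamma),
\]
which eventually exceeds $(d-\varepsilon)/2$.
\end{proof}

\subsection{Sorting the responses}

The labels used for Theorem \ref{thm1} have too much entropy for Eq.~\eqref{sharp}. We now
construct labels that can almost be read off the error $D$, so that their entropy is at most
about $\iota$.

\begin{proof}[Proof of Theorem \ref{thm2}(a)]
Let $\nu$ and $\nu_y$ be the laws of $D$ and $D_y$, let $g_y=\nu_y/\nu$, and write
$\langle\cdot\rangle$ for the average under $\nu$. The divergence
$\iota(y)=\langle g_y\log g_y\rangle$ has mean $\iota$. Choose
$\gamma\le\min(\varepsilon,1/2)$ with $h(\gamma)\le\varepsilon/4$, and put $k_0=K/\gamma$.
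Call $y$ \emph{good} if $k(y)+\iota(y)\le k_0$. The other responses have probability at most
$\gamma$. They receive the label 0 and the constant grid code.

For good $y$ we have $\langle g_y[\log g_y]^+\rangle\le k_0+1$. So the truncation
$g_y^u=g_y\mathbf 1(g_y\le u)$, for $u>1$, satisfies
\begin{equation}
\langle g_y^u\rangle\ge1-\frac{k_0+1}{\log u},\qquad
\langle g_y^ug_{y'}^u\rangle\le u\,\Omega(y,y'),
\label{trunc}
\end{equation}
where $\Omega(y,y')=\sum_z\min(\nu_y(z),\nu_{y'}(z))$ is the overlap of the two error laws.

\emph{Step 1: overlapping errors force close posteriors.} Let $y,y'$ be good, with
$\Omega=\Omega(y,y')>0$, and let $V$ have law $\min(\nu_y,\nu_{y'})/\Omega$. Then $D_y$ is a
mixture of $V$, with weight $\Omega$, and of some other variable. The entropy of a mixture of
two laws exceeds their average entropy by between 0 and 1 bit. Applying this to $D_y-X_y$ and
to $D_y$, we get
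\[
\rho(D_y,X_y)\ge\Omega\,\rho(V,X_y)-\tfrac12 .
\]
By Eq.~\eqref{three}, the left side is at most $3k(y)/2$. The same holds for $y'$, so
\begin{equation}
\rho(X_y,X_{y'})\le(3k_0+1)/\Omega(y,y').
\label{overlap}
\end{equation}

\emph{Step 2: there are few clusters.} Put $u=2^{2(k_0+1)}$, and let $\theta\le1/(8u)$ be a
positive number to be fixed below. Join two good responses if their overlap exceeds
$\theta$. If $y_1,\dots,y_r$ are pairwise not joined, Eq.~\eqref{trunc} gives
\[
r^2/4\le\Bigl\langle\Bigl(\sum_ag^u_{y_a}\Bigr)^2\Bigr\rangle\le ru+r^2u\theta ,
\]
so $r\le8u$. Hence the graph has at most $8u$ connected components. A shortest path has at
most $16u$ vertices, because its alternate vertices are pairwise not joined. By
Eq.~\eqref{overlap}, any two posteriors in a component are within distance
$16u(3k_0+1)/\theta$.

Label each good response by its component. The labels are measurable, since the overlap is
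a continuous function of the two posteriors. Components of probability zero are added to
label 0. Note that the bound $8u$ on the number of labels does not depend on $\theta$.

\emph{Step 3: the error reveals the label.} Take a second truncation level $v$, and put
$f_j=\E[g_Y^v\mathbf 1(J=j)]$ for $j\ge1$. By Eq.~\eqref{trunc},
$\langle f_jf_l\rangle\le v\theta$ for $j\ne l$, so
$\langle\min(f_j,f_l)\rangle\le\sqrt{v\theta}$. Guess the label by maximizing $f_j(D)$. The
probability that $Y$ is good and the guess is wrong is at most
\[
\frac{k_0+1}{\log v}+(8u)^2\sqrt{v\theta}.
\]
Choose $v$ large and then $\theta$ small, in terms of $K$ and $\varepsilon$ only. Fano's
inequality then gives $H(J|D,\,Y\text{ good})\le\varepsilon/4$. It follows that
$H(J|D)\le h(\gamma)+\varepsilon/4$, and
\[
H(J)=I(J;D)+H(J|D)\le\iota+\varepsilon/2 .
\]

\emph{Step 4: one grid per cluster.} In component $j$, choose $y_j$ with
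$k(y_j)\le\E[k(Y)|J=j]$. Lemma \ref{single}, applied to $X_{y_j}$, gives a grid code $W_j$
with $d_j\le2k(y_j)+\varepsilon$. Therefore $\frac12\sum_jp_jd_j\le\bar k+\varepsilon/2$, and
Eq.~\eqref{sharp} follows from Eq.~\eqref{split}. By Step 2, $\rho(X_y,U_{B_j})$ is bounded
in terms of $K$ and $\varepsilon$ throughout the component. Moreover
$I(D;Y|J=j)\le\E[\iota(Y)|J=j]\le k_0$. Lemma \ref{fit} now bounds $m_j$.
\end{proof}

\subsection{Representations that attain the bound}

\begin{proof}[Proof of Theorem \ref{thm2}(b)]
Let $L=2^{sn}$ and $G=(\Z/L\Z)^2$, with $n\to\infty$. Put $v_i=(n^{2(i-1)},0)$, and let
$\Theta_\tau$ be the subgroup of order $2^{\tau n}$ of the second axis. Define
\[
Z_\tau=\sum_{i\le d^\circ_\tau}\zeta_iv_i+U_{\Theta_\tau},\qquad Y=(T,\,X+Z_T),
\]
where the $\zeta_i$ are binomial with parameters $(n,1/2)$, the type $T$ has law $p^\circ$,
and all these ingredients are independent. For large $n$ the $v_i$ satisfy no nontrivial
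relation with coefficients $O(n)$. The binomial entropy is $\frac12\log(\pi en/2)+o(1)$, so a
response of type $\tau$ has $k(y)\to d^\circ_\tau/2$. The law of $D_y$ depends only on the
type, so $\iota\le H(p^\circ)$. Thus
$\limsup\Delta\le H(p^\circ)+\frac12\sum_\tau p^\circ_\tau d^\circ_\tau$.

Consider a patchwork as in the statement. The values of $i(y)$ for different types differ by
at least $n-O(\log n)$. As $m_j\le C$, all but a fraction $O(1/n)$ of the responses with
label $j\ge1$ have a single type $\tau(j)$. So $J$ determines $T$ with error probability at
most $\varepsilon+o(1)$, and Fano's inequality gives the bound on $H(J)$. The second bound
follows if we show that $d_j\ge d:=d^\circ_{\tau(j)}$ for all $j\ge1$, once $n$ is large.

Suppose that $d_j<d$. Write $Z,\Theta$ for $Z_{\tau(j)},\Theta_{\tau(j)}$, and put
$\mathcal V=n^{d/2}|\Theta|$. The implied constants below depend only on $C$ and $d$. Some
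response $y$ of label $j$ and type $\tau(j)$ satisfies
\[
H(S|Y=y)+|i(y)-H(W_j)|\le2C .
\]
By Lemma \ref{tile}, the second term gives $|B_j|=O(\mathcal V)$. By the first, some tile has
conditional probability at least $2^{-2C}$. So there is a set $F$ with
$\Pr(Z\in F)\ge2^{-2C}$ and $F-F\subset B_j$.

By Chebyshev's inequality we may shrink $F$, keeping half its probability, so that its
coordinates $\zeta$ lie in a cube of side $O(\sqrt n)$. The point probabilities of $Z$ are
$O(1/\mathcal V)$, so $F$ fills a fixed positive fraction of the product of this cube and
$\Theta$. In each coordinate direction some line is filled to at least that fraction. Hence
$a_iv_i\in B_j$ for some integers $a_i\asymp\sqrt n$.

Fix an integer $t$. For large $n$, the translates $F+\sum_iu_ia_iv_i$ with $0\le u_i\le t$
cover each point $O(1)$ times, so their union has at least $ct^d\mathcal V$ points, with $c>0$
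independent of $t$. This union lies in a translate of the $(1+td)$-fold sum of $B_j$. That
sum meets at most $(2+2td)^{d_j}$ tiles, and so has $O(t^{d-1}\mathcal V)$ points. For large
$t$ this is a contradiction.

Finally, the two lower bounds and part (a), with $\varepsilon\to0$, show that $\Delta$
converges to the stated value.
\end{proof}

\subsection{The dentate model}

\begin{proof}[Proof of Proposition \ref{propDG}]
The field centres of each active granule cell form a Poisson process. The number
$f_y(x)=\Pr(Y=y|X=x)\in[0,1]$ depends only on the centres within distance $r$ of $x$, and
its law does not depend on $x$. For fixed $y$, these variables therefore have a dependency
graph of degree less than $\kappa$, and
\[
\hat f_y(\chi)=\frac1M\sum_xf_y(x)e^{2\pi{\rm i}\chi(x)}
\]
has mean zero for every phase $\chi\ne0$. By Hoeffding's inequality for dependency graphs
\cite{Janson}, its real and imaginary parts each exceed $u$ in absolute value with
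probability at most $2e^{-Mu^2/2\kappa}$. A union bound shows that, with probability at least
$1-4/(MR)$,
\[
|\hat f_y(\chi)|\le\delta:=3\sqrt{\kappa\ln(MR)/M}\qquad\text{for all }y\text{ and all }
\chi\ne0 .
\]
The characteristic function of $D$ is $\Phi(\chi)=\sum_y|\hat f_y(\chi)|^2/\Pr(Y=y)\ge0$.
Since $|\hat f_y|\le\Pr(Y=y)$, we have $\Phi(\chi)\le R\delta$ for $\chi\ne0$. Parseval's
identity and $f_y^2\le f_y$ give $\sum_\chi\Phi(\chi)\le R$. By Jensen's inequality,
\[
2^{\Is}\le M\sum_z\Pr(D=z)^2=\sum_\chi\Phi(\chi)^2\le1+R^2\delta ,
\]
and so $\Is\le R^2\delta/\ln2$.
\end{proof}

\end{document}
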